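# HOW OFTEN MUST A CUTTING-PLANE PROCEDURE USE TWO INEQUALITIES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $n$-dimensional 0/1 cube, the Chvátal-Gomory operator derives each cut from one valid inequality and may need order $n^2$ rounds to reach the integral hull. Operators that derive cuts from two valid inequalities can finish in $n$ rounds. We ask how many of the rounds have to use the second inequality, and show that nearly $n$ of them do. If at most $s\le n$ rounds may use two inequalities and all others use one, then the worst-case number of rounds is $\Theta(n+(n-s)^2)$. The lower bound holds on a single polytope, for every order of the rounds, and for operators with unlimited computational power. On this polytope every two-inequality operator has rank at least $n-O(\sqrt n)$, and after $n-O(\sqrt n)$ of its rounds the Chvátal-Gomory rank is still $\Omega(n^2)$. The construction is probabilistic.

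## 1. Introduction

Cutting-plane operators tighten a polytope $P\subseteq[0,1]^n$ towards its integral hull $P_I$, and the rank counts the rounds this takes. Pokutta [2011] compared operators by the number of valid inequalities they consult for one cut. He showed that the Chvátal-Gomory operator and its 0/1 generalizations, which consult one, can have rank above $n$. He also introduced the transient closure, which consults two and has rank at most $n$. The difference is now known to be large: the maximum Chvátal-Gomory rank in the cube is $\Omega(n^2)$ by Rothvoß and Sanità [2017] and $O(n^2)$ by Del Pia [2026].

How often is the second inequality actually needed? The known examples suggest that it might be needed very rarely. Pokutta traced large rank to *almost integral* polytopes, which a single elementary split solves, and the polytopes of Rothvoß and Sanità are of this kind. Conversely, the linear lower bounds for the strongest two-inequality operator (Fleming et al. [2021]; see Dash and Dubey [2021]) concern polytopes without 0/1 points. These have Chvátal-Gomory rank at most $n$ (Bockmayr et al. [1999]). So each example is easy for one of the two kinds of rounds. To our knowledge it has not been ruled out that a few rounds of split cuts, mixed with $O(n)$ Chvátal-Gomory rounds, always produce the integral hull.

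**Contribution.** We consider schedules of $T$ rounds, each using either one or two inequalities per cut. Let $s_t$ be the number of two-inequality rounds after round $t$. There are absolute constants $\alpha,\beta>0$ with the following properties.

- If $s_t+\alpha\sqrt t\ge n$ for some $0\le t\le T$, then the schedule, run with the Chvátal-Gomory and transient closures, solves every polytope (Proposition 2.3). This follows easily from Del Pia's bound.
- If $s_t+\beta\sqrt{t+n}\le n$ for all $0\le t\le T$, then the schedule fails on one fixed polytope $B_n$, whichever operators are used (Theorem 5.1). This is our main result.

Thus, up to constants and an additive $O(\sqrt n)$, a schedule can do no better than to make all faces of some dimension integral by Chvátal-Gomory rounds and then gain one dimension per two-inequality round. The trade-off $\Theta(n+(n-s)^2)$ follows (Corollary 5.2). It also follows that the bound $n$ for the transient closure is optimal up to $O(\sqrt n)$ among all two-inequality operators (Corollary 5.3). Polytopes without 0/1 points cannot show this, since the strongest such operator solves them in $\lceil n/2\rceil$ rounds (Proposition 2.4).

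From Rothvoß and Sanità we take the idea of protecting fractional points by a knapsack whose random weights have no good Diophantine approximation. Following surviving points through faces of the cube goes back to Chvátal et al. [1989], and was done for two-inequality deductions by Fleming et al. [2021]. Two further ingredients are needed here. The knapsack must stay hard on *every* set of $C\sqrt n$ coordinates, because the operator decides which coordinates remain. Moreover, an arbitrary two-inequality round must be shown to cost one dimension and less numerical precision than that dimension provides.

**Outline.** Section 2 defines the operators and proves the upper bounds. In Section 3 we choose the weights. Section 4 bounds the effect of one round of either kind, and Section 5 combines these bounds. Section 6 contains final remarks.

## 2. Operators using one or two inequalities

All polytopes are rational and contained in $[0,1]^n$. We write $e$ for the all-one vector, $e_I$ for the indicator vector of $I\subseteq[n]$, and $a(I)=\sum_{i\in I}a_i$. Logarithms are to base 2. We denote the Chvátal-Gomory closure by $P'$ and put
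$$N_0(P)=\bigcap_{i\in[n]}\operatorname{conv}\{x\in P\mid x_i\in\{0,1\}\}.$$

**Definition 2.1.** For $k\in\{1,2\}$ let
$$K_k(P):=\bigcap\operatorname{conv}\{v\in\{0,1\}^n\mid g^1(v)\ge0,\dots,g^k(v)\ge0\},$$
where the intersection is over all affine functions $g^1,\dots,g^k$ that are nonnegative on $P$. An operator $M$ *uses $k$ inequalities* if $M(P)\supseteq K_k(P)$ for all $P$.

The operator $K_1$ is the knapsack closure of Fischetti and Lodi [2010], and $K_2$ is the two-dimensional knapsack closure of Dash and Dubey [2021]. Both are monotone in $P$. Since there are finitely many 0/1 polytopes, $K_k(P)$ is a polytope, and $P_I\subseteq K_k(P)\subseteq P$. Adding a small constant to $g^j$ does not change the 0/1 points that satisfy it, so we may assume that $g^j>0$ on $P$.

An operator that keeps all 0/1 points and deduces from $k$ inequalities in the sense of Pokutta [2011] uses $k$ inequalities in our sense. The generalized Chvátal-Gomory operators $GCG_S$ with $S\supseteq\{0,1\}^n$ use one. The transient closure and the two-halfspace closure of Basu and Jiang [2020] use two.

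So do $N_0$, the split closure and the generalized split closure. Indeed, suppose that two half-spaces $D_1,D_2$ cover $\{0,1\}^n$ and that a cut is valid for $P\cap D_1$ and $P\cap D_2$. The convex hull of the 0/1 points of $D_j$ that violate the cut misses $P$, so one valid inequality excludes all of them.

**Definition 2.2.** A *schedule* is a sequence $w=(k_1,\dots,k_T)\in\{1,2\}^T$. It produces $P_0=P$ and $P_t=K_{k_t}(P_{t-1})$, and it *solves* $P$ if $P_T=P_I$. For $0\le t\le T$ let $s_t:=|\{j>t\mid k_j=2\}|$.

By monotonicity, a schedule that does not solve $P$ also fails when each $K_{k_t}$ is replaced by any operator using $k_t$ inequalities.

**Proposition 2.3.** *There is an absolute constant $\alpha>0$ such that a schedule with $s_t+\alpha\sqrt t\ge n$ for some $t$ solves every polytope. This remains true if $K_1$ is replaced by the Chvátal-Gomory closure and $K_2$ by the transient closure or the split closure.*

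*Proof.* In all cases every round refines the Chvátal-Gomory closure, and every round with $k_j=2$ also refines $N_0$. For the transient closure this is Corollary 6.3 of Pokutta [2011].

By Del Pia [2026, Theorem 1], there is a constant $D$ such that every polytope in $[0,1]^m$ has Chvátal-Gomory rank at most $Dm^2$. Put $\alpha=D^{-1/2}$. We have $P'\cap F=(P\cap F)'$ for each face $F$ of the cube (Schrijver [1986]). Hence $P_t\cap F\subseteq P_I$ for all faces of dimension at most $\lfloor\alpha\sqrt t\rfloor$.

For any convex set $Q$ in the cube, $N_0(Q)\cap F$ lies in the convex hull of the intersections of $Q$ with two opposite facets of $F$. So each later round with $k_j=2$ raises the dimension bound by one. □

**Proposition 2.4.** *If $n\ge2$ and $P$ has no 0/1 point, then $\lceil n/2\rceil$ rounds of $K_2$ produce the empty set.*

*Proof.* We claim that after $j$ rounds $\|x-v\|_1>j$ holds for all remaining points $x$ and all $v\in\{0,1\}^n$. This is true for $j=0$.

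If it is true for $j$, then by compactness the linear inequalities $\|x-v\|_1\ge j+\varepsilon$ are valid for some $\varepsilon>0$. Take the two that belong to $v$ and to its neighbor in direction $i$. A 0/1 point satisfying both has $\sum_{l\ne i}|x_l-v_l|\ge j+1$. Summing these cuts over $i$ gives the claim for $j+1$.

Finally, $\|x-v\|_1+\|x-(e-v)\|_1=n$, so no point remains once $2j\ge n$. □

## 3. Weights with dense subset sums

From now on $n$ exceeds a suitable absolute constant, and all asymptotic notation is uniform. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$.

A set $L\subseteq[n]$ is *$\rho$-dense for* a vector $a$ if every number in $[\frac14a(L),\frac34a(L)]$ is within $\rho$ of $a(U)$ for some $U\subseteq L$. Lueker [1998] showed that random numbers have exponentially dense subset sums. We need this for all sets of at least $C\sqrt n$ weights at once, and also for perturbed weights.

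Let $\eta_0=10^{-3}$. For $c\in[1,2]^n$ and $L\subseteq[n]$ of size $\ell$, define the set of *resonant frequencies*
$$R_L(\eta):=\{\xi\in\mathbb R\mid |\xi|\le2^{\ell/40},\ \langle\xi c_i\rangle\le\eta\text{ for all but at most }\ell/20\text{ indices }i\in L\}.$$

The next proof combines the sumset argument of Halász [1977] with the use of dissociated sets as in Chang [2002]. It relies on the inequality of Raikov [1939]: nonempty compact subsets $X,Y$ of a circle of length $x_0$ satisfy $|X+Y|\ge\min\{x_0,|X|+|Y|\}$.

**Lemma 3.1.** *There is $c\in[1,2]^n$ such that for every $L\subseteq[n]$ of size $\ell\ge\sqrt n$:*

1. *$R_L(\eta_0\ell/n)\subseteq[-\eta_0,\eta_0]$;*
2. *$|R_L(\lambda\eta_0\ell/n)|\le(4\lambda)^{27}\ell/n$ for $1\le\lambda\le n/\ell$;*
3. *$R_L(\eta_0)$ meets only $O(\log n)$ of the intervals $[2^j,2^{j+1}]$ with $j\in\mathbb Z_{\ge0}$.*

*Proof.* Choose the $c_i$ independently and uniformly from $[1,2]$. For a fixed set $S\subseteq[1,2]$,
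$$\Pr[\text{at least }\ell/2\text{ of }c_1,\dots,c_n\text{ lie in }S]\le(6n|S|/\ell)^{\ell/2}.\tag{3.1}$$
We round frequencies to the nearest multiple of $1/n$. This leaves at most $2^{\ell/20}$ grid frequencies. It changes $\langle\xi c_i\rangle$ by at most $1/n$, which is less than every $\eta$ used below.

For (1), let $\eta=\eta_0\ell/n$. If $|\xi|\le1/4$, then $\langle\xi c_i\rangle\ge|\xi|$, so $\xi\in R_L(\eta)$ forces $|\xi|\le\eta_0$. A larger frequency rounds to some $\xi'$ with $|\xi'|\ge1/5$, and $S=\{x\in[1,2]\mid\langle\xi'x\rangle\le2\eta\}$ has measure at most $24\eta$. The bound (3.1) is then at most $2^{-\ell}$. A union bound over $\xi'$ and $\ell$ proves (1) with probability $1-o(1)$.

For (2) and (3), call a tuple of reals *$\Delta$-free* if every nontrivial combination with coefficients in $\{0,\pm1\}$ exceeds $\Delta$ in absolute value. Consider an integer $j\ge0$ with $\eta:=2^j\eta_0\ell/n<2\eta_0$, and put
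$$q=10(j+1),\qquad J=\lfloor1/(40\eta)\rfloor\ge1/(50\eta),\qquad\Delta=2^q/J.$$
Fix a $\Delta$-free tuple $\xi_1,\dots,\xi_q$. For $Z\subseteq[q]$ of size $0.9q$ let
$$S_Z=\{x\in[1,2]\mid\langle\xi_kx\rangle\le2\eta\text{ for all }k\in Z\}.$$
Let $S^*\subseteq[0,4J]$ consist of the sums of at most $2J$ elements of $S_Z$, with repetition allowed. On $S^*$ we have $\langle\xi_kx\rangle\le1/10$ for $k\in Z$, and so
$$\Pi(x):=\prod_{k\in Z}(1+\cos2\pi\xi_kx)\ge1.8^{0.9q}\ge2^{0.76q}.$$
Expanding the product gives $\int_0^{4J}\Pi\le4J+2^q/(\pi\Delta)\le5J$. As $\Pi\ge0$, we get $|S^*|\le5J2^{-0.76q}<J$.

If $S_Z$ is nonempty, take $x_0\in S_Z$. By Raikov's inequality the $J$-fold sumset of $S_Z$ has measure at least $\min\{1,J|S_Z|\}$ modulo $x_0$. Adding $0,x_0,\dots,Jx_0$ shows that $|S^*|\ge J\min\{1,J|S_Z|\}$. Hence $|S_Z|\le250\eta2^{-0.76q}$.

There are at most $2^{0.47q}$ sets $Z$, so $S=\bigcup_ZS_Z$ satisfies $6n|S|/\ell\le2^{j+1-q/4}=2^{-0.15q}$. By (3.1), the probability that some $\Delta$-free grid tuple has at least $\ell/2$ weights in its set $S$ is at most
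$$2^{0.05q\ell}\,2^{-0.075q\ell}=2^{-(j+1)\ell/4}.$$
The sum over $j$ and $\ell$ is $o(1)$. Fix $c$ that satisfies (1) and avoids all these events.

Then $R_L(\eta)$ contains no $2\Delta$-free $q$-tuple. Otherwise its rounding would be $\Delta$-free, and at least half of the indices in $L$ would be exceptional for at most $q/10$ of its members, putting their weights in $S$.

Every element of $R_L(\eta)$ is therefore within $2\Delta$ of one of the at most $3^q$ signed sums of a maximal $2\Delta$-free tuple. Thus
$$|R_L(\eta)|\le4\cdot6^q/J\le2^{27(j+1)}\ell/n.$$
Choosing $\lambda\le2^j<2\lambda$ gives (2). For $\lambda=n/\ell$ we have $q=O(\log n)$ and $\Delta=n^{O(1)}$. A sequence that starts above $2\Delta$ and at least doubles in each step is $2\Delta$-free, and (3) follows. □

We fix this vector $c$. A number $\gamma>0$ is *regular for $L$* if $R_L(\eta_0)$ misses the interval $[1/(n\gamma),1/\gamma]$. Part (3) has the following consequence.

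**Observation 3.2.** *If $|L|\ge\sqrt n$, then the numbers $\gamma\le1$ that are not regular for $L$ are covered by $O(\log n)$ intervals of the form $[u,2nu]$.*

We now build subset sums greedily, using the subadditivity argument of Erdős and Heilbronn [1964].

**Proposition 3.3.** *There are absolute constants $0<\kappa\le1/50$ and $C_0\ge2$ with the following property. Let $L\subseteq\hat L\subseteq[n]$ with $\ell=|L|\ge C_0\sqrt n$ and $|\hat L|\le1.01\ell$. Let $\gamma\ge2^{-\kappa\ell}$ be regular for $\hat L$. If $a\in[\frac12,3]^L$ and $\sum_{i\in L}|a_i-c_i|\le\gamma\ell$, then $L$ is $10^8\gamma$-dense for $a$.*

*Proof.* Put $\rho=10^8\gamma$. We may assume $\rho<3$, since otherwise the partial sums of $a$ suffice.

Let $E$ be a finite union of intervals of length $\rho$, and put $\delta(x)=|(E+x)\setminus E|/|E|$. Then $\delta$ is subadditive and $\delta(x)\le|x|/\rho$. Let $\sigma$ be the probability measure with density $|\widehat{1_E}|^2/|E|$. This density is at most $|E|$, and Plancherel's theorem gives
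$$\delta(x)=\int(1-\cos2\pi\xi x)\,d\sigma(\xi).$$
Averaging this identity over $x\in[0,\rho/100]$ gives the first bound below. Averaging it over the multiples $x,2x,\dots,\lceil1/t\rceil x$ gives the second:
$$\sigma(|\xi|>100/\rho)\le1/100,\qquad\sigma(\langle\xi x\rangle>t)\le2\delta(x)/t\quad(0<t\le\tfrac12).\tag{3.2}$$

*Claim.* Let $L'\subseteq L$ have size $\ell'\ge0.99\ell$, let $1\le\lambda\le n/\ell'$, and put $\eta=\lambda\eta_0\ell'/n$. If $\delta(a_i)\le\eta/40000$ for all $i\in L'$, then $\sigma(R_{L'}(\eta))\ge0.98$.

By (3.2) and Markov's inequality, with $\sigma$-probability at least $0.98$ we have both $|\xi|\le10^{-6}/\gamma$ and $\langle\xi a_i\rangle\le\eta/2$ for all but $\ell/100$ indices in $L'$. Also $|a_i-c_i|\le100\gamma$ for all but $\ell/100$ indices. For such $\xi$, all but $\ell/50$ indices in $L'$ satisfy
$$\langle\xi c_i\rangle\le\eta/2+100\gamma|\xi|.$$
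The right side is at most $\eta_0$, so $\xi\in R_{\hat L}(\eta_0)$. Regularity now gives $|\xi|<1/(n\gamma)$. Hence the right side is at most $\eta/2+100/n\le\eta$, which proves the claim.

Call $E$ *saturated* if $|E\cap[u,u+10]|\ge9$ for some $u$. If the hypothesis of the claim holds with $\lambda=1$, then Lemma 3.1(1) gives $\delta(x)\le0.1$ on $[0,10]$. In that case $E$ is saturated, because
$$\frac1{|E|}\int_E|E\cap[u,u+10]|\,du=\int_0^{10}(1-\delta(x))\,dx\ge9.$$
So an unsaturated $E$ has $\max_{i\in L'}\delta(a_i)=\Omega(\ell/n)$. If moreover $|E|\le2^{-j}n/\ell$ with $j\ge0$, then
$$\max_{i\in L'}\delta(a_i)=\Omega(\min\{1,2^{j/27}\ell/n\}).\tag{3.3}$$
To see this, put $\lambda=\min\{n/\ell',2^{j/27}/8\}$. If $\lambda<1$, use the previous bound. Otherwise Lemma 3.1(2) gives $\sigma(R_{L'}(\eta))\le|E|(4\lambda)^{27}\ell'/n<0.98$, and the claim applies.

Start with $E=[-\rho/2,\rho/2]$. While $E$ is unsaturated, replace it by $E\cup(E+a_i)$ for the unused index $i$ that maximizes $\delta(a_i)$. The estimates apply as long as at most $\ell/100$ indices have been used.

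By (3.3), only $O(1+2^{-j/27}n/\ell)$ steps start with $|E|\ell/n\in(2^{-j-1},2^{-j}]$. So $|E|$ exceeds $n/\ell$ within $O(\kappa\ell+\log n+n/\ell)$ steps. This is at most $\ell/500$ if $\kappa$ is small and $C_0$ is large. Another $\lfloor\ell/500\rfloor$ steps would give $|E|\ge(n/\ell)2^{\Omega(\ell^2/n)}>4\ell$ for large $C_0$, whereas $|E|\le3\ell+\rho$. The process therefore stops within $\ell/250$ steps.

Run it a second time on the unused indices. We obtain saturated sets $E,E'$ and a set $U$ of at most $\ell/125$ used indices. Two sets of measure at least 9 in an interval of length 15 intersect, so $E+E'$ contains an interval of length 10. Each point of this interval is within $\rho$ of a subset sum from $U$.

Translating the interval by the partial sums of the remaining weights, whose steps are at most 3, covers $[a(U),a(L)-a(U)]$. As $a(U)\le a(L)/4$, the result follows. □

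## 4. The effect of a single round

Put
$$z(x):=c(x-\tfrac12e),\qquad H:=\{v\in\{0,1\}^n\mid z(v)\le0\}.$$
Let $F$ be a face of the cube with set of free coordinates $I$. We denote its center by $o_F$. Its *core* consists of the $x\in F$ with $x_i\in[\frac14,\frac34]$ for all $i\in I$. We write $x_F(\zeta)$ for the point of the diagonal $o_F+\mathbb Re_I$ at which $z=\zeta$. For an affine function $g$, we let $g_i$ be the coefficient of $x_i$ and put $\|g\|_I=\sum_{i\in I}|g_i|$.

**Lemma 4.1.** *Let $a\in[\frac12,3]^I$ and $\rho\le3$. Suppose that $I$ contains 100 disjoint sets of a common size $\ell\ge48$, each $\rho$-dense for $a$. Then every point $x$ in the core of $F$ is a convex combination of vertices $v$ of $F$ with $|a(v-x)|\le2\rho$.*

*Proof.* By separation, it suffices to find for each $b\in\mathbb R^I$ such a vertex with $bv\ge bx$.

Let $y$ maximize $b$ over $\{y\in F\mid ay=ax\}$. By duality, $y$ maximizes $b'=b-\lambda a$ over $F$ for some $\lambda$. The point $(x+y)/2$ has its free coordinates in $[\frac18,\frac78]$, and its $b'$-value exceeds $b'x$ by at least $\|b'\|_1/8$.

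Choose one of the 100 sets, say $L$, with $\sum_{i\in L}|b'_i|\le\|b'\|_1/100$. Set the coordinates in $L$ to $\frac12$, and restore the $a$-value by adding a common number to the other free coordinates. This number is at most $1/33$ in absolute value.

Keeping the coordinates in $L$ and the $a$-value fixed, move without decreasing $b'$ to a point with at most one fractional coordinate outside $L$. Round that coordinate without decreasing $b'$. This changes the $a$-value by at most 3.

By density we can now choose 0/1 values on $L$ so that the resulting vertex $v$ has $|a(v-x)|\le2\rho$ and $\lambda a(v-x)\ge0$. Then
$$b(v-x)\ge b'(v-x)\ge\left(\tfrac18-\tfrac1{33}-\tfrac1{100}\right)\|b'\|_1\ge0.\qquad\square$$

Put $\kappa_1=\kappa/300$, $C_1=101C_0$ and $r=n^{1/4}$. A face $F$ of dimension $m$ is *central* if $m\ge C_1\sqrt n$ and $|z(o_F)|\le3r$. In that case $\|x_F(\zeta)-o_F\|_\infty=o(1)$ for $|\zeta|\le2$.

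**Lemma 4.2.** *Let $F$ be central of dimension $m$, let $2^{-\kappa_1m}\le\omega\le1$, and put $p=x_F(-\omega)$.*

1. *Every core point $x$ is a convex combination of vertices $v$ of $F$ with $|z(v)-z(x)|\le2^{-\kappa_1m}$.*
2. *If $u$ is supported on $I$, $cu=0$ and $\|u\|_\infty\le1/5$, then $p+u\in\operatorname{conv}H$.*
3. *If $g$ is affine and nonnegative on $H$, then $\lambda=-\sum_{i\in I}g_i/c(I)$ satisfies $\|g+\lambda z\|_I\le10g(p)$.*

*Proof.* Take 100 disjoint subsets of $I$ of size $\ell=\lfloor m/100\rfloor$. By Observation 3.2, each has a regular $\gamma\in[2^{-\kappa\ell},2^{-\kappa\ell/2}]$. Proposition 3.3 and Lemma 4.1 with $a=c$ give (1). Part (2) follows because $p+u$ is a core point with $z=-\omega$.

For (3), let $y$ be supported on $I$ with $\|y\|_\infty\le1/10$. Applying (2) to $u=y-(cy/c(I))e_I$ gives
$$0\le g(p+u)=g(p)+\sum_{i\in I}(g_i+\lambda c_i)y_i.$$
Minimizing over $y$ proves (3). □

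For a polytope $P\supseteq H$ and a central face $F$ of dimension $m$, define the *height*
$$h(P,F):=\max\{\zeta\le1\mid x_F(\zeta)\in P\}.$$
By Lemma 4.2(2), $h(P,F)\ge-2^{-\kappa_1m}$, and $x_F(\zeta)\in P$ for $-1\le\zeta\le h(P,F)$.

At regular scales, a round of $K_1$ reduces the height only slightly.

**Proposition 4.3.** *Let $P\supseteq H$ and let $F$ be central of dimension $m$. Let $L_1,\dots,L_{100}\subseteq I$ be disjoint sets of size $\ell\ge C_0\sqrt n$, and let $\hat L_k\supseteq L_k$ have size at most $1.01\ell$. Suppose that $2^{-\kappa_1m}\le\zeta\le1/100$, and that $\gamma=20\zeta/\ell$ is at least $2^{-\kappa\ell}$ and regular for every $\hat L_k$. If $h(P,F)\ge\zeta$, then*
$$h(K_1(P),F)\ge(1-4\cdot10^9/\ell)\,\zeta.$$

*Proof.* Let $g>0$ on $P$, let $p=x_F(-\zeta)$, and take $\lambda$ from Lemma 4.2(3). The function $f=g+\lambda(z+\zeta)$ has the constant value $g(p)>0$ on the diagonal of $F$. Since $g(x_F(\zeta))\ge0$, we have $\lambda\le\lambda':=g(p)/(2\zeta)$. The function $\phi=f/\lambda'$ equals $2\zeta$ on the diagonal and has $\|\phi\|_I\le20\zeta$.

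Every vertex $v$ of $F$ with $z(v)+\zeta\le\phi(v)$ satisfies $g(v)\ge0$. Indeed, either $v\in H$, or $z(v)>0$ and $g(v)\ge(\lambda'-\lambda)(z(v)+\zeta)\ge0$.

Let $a$ be the linear part of $z+\zeta-\phi$ on $I$. Then $a\in[\frac12,3]^I$ and $\sum_{i\in I}|a_i-c_i|\le\gamma\ell$. By Proposition 3.3, each $L_k$ is $\rho$-dense for $a$, where $\rho=10^8\gamma$.

The function $z+\zeta-\phi$ has value $-2\rho$ at $x_F(\zeta-2\rho)$. By Lemma 4.1, this point is a convex combination of vertices with $g\ge0$. It does not depend on $g$, so it lies in $K_1(P)$. □

A round of $K_2$ can make a face integral. However, it cannot push the height much below the average height on some pair of opposite facets. We write $F^{i,0}$ and $F^{i,1}$ for the facets of $F$ with $x_i=0$ and $x_i=1$.

**Proposition 4.4.** *There are absolute constants $0<\nu\le\kappa_1$ and $C_2\ge2C_1$ with the following property. Let $P\supseteq H$, and let $F$ have dimension $m\ge C_2\sqrt n$ and $|z(o_F)|\le2r$. Then*
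$$h(K_2(P),F)\ge\left(1-\frac\nu{10}\right)\bar h-2^{-\nu m},\qquad\text{where}\quad\bar h:=\min_{i\in I}\frac{h(P,F^{i,0})+h(P,F^{i,1})}2.$$

It is essential that the same $\nu$ occurs in both terms. To achieve this, we restore the value of $z$ using coordinates on which both inequalities are almost proportional to $c$.

*Proof.* Put
$$\varepsilon=\kappa_1/60,\quad N=\lceil80/\varepsilon\rceil,\quad\chi=1/(3N^2),\quad\tau=\varepsilon\chi,\quad\nu=\kappa_1\chi/2=30\tau,\quad C_2=C_1/\chi.$$
We may assume $\bar h\ge0$, as the bound is trivial otherwise. Let $g^1,g^2>0$ on $P$, and let $Q$ be the convex hull of the 0/1 points with $g^1,g^2\ge0$. Then $Q\supseteq H$, and it suffices to prove the bound for $h(Q,F)$.

Let $\omega=2^{-\kappa_1(m-1)}$. Every facet $G$ of $F$ is central. Write $I_G$ for its free coordinates, $p_G=x_G(-\omega)$ and $h_G=h(P,G)$. Note that $0\le h_G+\omega\le2$.

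*Step 1: choosing the coordinates.* Let $g$ be either of $g^1,g^2$. Lemma 4.2(3) gives numbers $\lambda_G$ with $\|g+\lambda_Gz\|_{I_G}\le10g(p_G)$. Let $\mu=\min_Gg(p_G)>0$, attained at $G^*$.

All but at most $m/4+1$ indices $i\in I$ satisfy $|g_i/c_i+\lambda_{G^*}|\le40\mu/m$. So at least $m/2-2$ indices satisfy this for both functions. Divide each of the two ranges of $g_i/c_i$ into $N$ equal parts. By pigeonholing we find a set $L\subseteq I$ of size $\lceil\chi m\rceil$, common to both functions, and for each function a number $\lambda$, such that
$$|\lambda-\lambda_{G^*}|\le40\mu/m,\qquad|g_i+\lambda c_i|\le\varepsilon\mu/m\quad(i\in L).$$
Put $f=g+\lambda(z+\omega)$. Then $\|f\|_L\le2\tau\mu$.

*Step 2: normalizing the inequalities.* The facets $G$ and $G^*$ share at least $m-2$ free coordinates, so $(m-2)|\lambda_G-\lambda_{G^*}|\le20g(p_G)$. Hence $\|f\|_{I_G}=O(g(p_G))$ for every facet $G$. Since $f(p_G)=g(p_G)$, the values of $f$ at $o_G$ and at $x_G(h_G)$ are both $(1+o(1))g(p_G)$.

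From $g(x_G(h_G))\ge0$ we obtain
$$\lambda(h_G+\omega)\le(1+o(1))g(p_G).$$
The same holds with $\lambda':=\max\{\lambda,\mu/2\}>0$ in place of $\lambda$. Therefore $\phi:=(f-\tau\mu)/\lambda'$ satisfies
$$\phi(o_G)\ge(1-2\tau)(h_G+\omega)\quad\text{for every facet }G.\tag{4.1}$$

Now let $v$ be a vertex of a face $F'\subseteq F$ whose free coordinates are $L$. Then
$$z(v)+\omega\le\phi(o_{F'})\quad\Longrightarrow\quad g(v)\ge0.\tag{4.2}$$
This is clear if $v\in H$. Otherwise $z(v)>0$, and
$$f(v)\ge f(o_{F'})-\tau\mu=\lambda'\phi(o_{F'})\ge\lambda(z(v)+\omega).$$
Let $\phi^1,\phi^2$ be the two functions obtained in this way.

*Step 3: two antipodal faces.* Let $d$ be the linear part of $\phi^1-\phi^2$, and let $i^*$ maximize $|d_i|$ over $I\setminus L$. There is a vector $u$ with entries $\pm\frac12$ on $I\setminus L$ and zero elsewhere such that
$$|du|\le\tfrac12|d_{i^*}|,\qquad|cu|\le2.$$
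To find it, sort the indices by decreasing $|d_i|$ and pair consecutive ones, possibly leaving the last alone. Choose relative signs so that the two terms of $du$ in each pair oppose each other. The absolute contributions of the pairs then sum to at most $\frac12|d_{i^*}|$. Finally, choose the overall sign of each pair greedily to keep $|cu|\le2$.

We claim that
$$\tfrac12\Big(\min_j\phi^j(o_F+u)+\min_j\phi^j(o_F-u)\Big)\ge(1-2\tau)(\bar h+\omega).\tag{4.3}$$
If the same $j$ attains both minima, the left side is $\phi^j(o_F)$. This is the average of $\phi^j$ at the centers of two opposite facets. Otherwise the left side is at least
$$\tfrac12\big(\phi^1(o_F)+\phi^2(o_F)\big)-\tfrac14|d_{i^*}|.$$
This is the average of $\phi^1$ at the center of one of $F^{i^*,0},F^{i^*,1}$ and $\phi^2$ at the center of the other. In both cases (4.1) gives (4.3).

Let $F^\pm$ be the faces with free coordinates $L$ and centers $o_F\pm u$. They are central. Let $\zeta^\pm$ be the point of $[0,2]$ nearest to $\min_j\phi^j(o_F\pm u)-\omega$. By (4.2) and $H\subseteq Q$, every vertex of $F^\pm$ with $z\le\zeta^\pm$ lies in $Q$. By (4.3) and $\bar h\le1$,
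$$\tfrac12(\zeta^++\zeta^-)\ge(1-2\tau)\bar h-\omega.$$

*Step 4: returning to the diagonal.* Put $\omega'=2^{-\kappa_1\chi m}\ge\omega$. By Lemma 4.2(1), both points $x_{F^\pm}(\zeta^\pm-\omega')$ lie in $Q$. Their midpoint $y$ satisfies $z(y)\ge(1-2\tau)\bar h-2\omega'$ and $\|y-o_F\|_\infty=o(1)$. So $y=x_F(z(y))+u'$, where $cu'=0$ and $\|u'\|_\infty=o(1)$.

By Lemma 4.2(2), the point $y'=x_F(-\omega')-\frac{1-\tau}\tau u'$ lies in $Q$. The combination $(1-\tau)y+\tau y'$ is on the diagonal of $F$, and its $z$-value is at least $(1-3\tau)\bar h-2\omega'$. Since $3\tau=\nu/10$ and $2\omega'\le2^{-\nu m}$, the proof is complete. □

## 5. Lower bounds for all schedules

Let
$$A_n=\{x\in[0,1]^n\mid\|x-v\|_1\ge\tfrac12\text{ for all }v\in\{0,1\}^n\}$$
be the polytope of Chvátal et al. [1989]. Adjoining $A_n$ to an integral hull, as in Eisenbrand and Schulz [2003], we define
$$B_n:=\operatorname{conv}(A_n\cup H).$$
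This polytope is rational, and its set of 0/1 points is $H$.

**Theorem 5.1.** *There is an absolute constant $\beta$ such that no schedule with*
$$s_t+\beta\sqrt{t+n}\le n\qquad\text{for all }0\le t\le T$$
*solves $B_n$.*

*Proof.* We take $\beta\ge C_2$ so large that $4\cdot10^{12}/\beta^2\le\nu/8$ and the hypothesis is void for small $n$. Put $m_t=n-s_t$, so that $m_t\ge\beta\sqrt{t+n}$. Let $P_0=B_n$, and suppose that $P_T=\operatorname{conv}H$.

Write $\psi(F)=\cos(z(o_F)/r)$. This weight will keep our faces near the hyperplane $z=0$. Going backwards in time, we construct faces $F_T\supseteq\dots\supseteq F_0$ with $\dim F_t=m_t$, and numbers $\theta_t\in[2^{-\nu m_t/2},1/100]$, such that
$$|z(o_{F_t})|\le\pi r/2,\qquad\psi(F_t)\ge1/n,\qquad h(P_t,F_t)\le\theta_t\psi(F_t).\tag{5.1}$$
For $t=0$ this is a contradiction. Indeed, $x_{F_0}(1)$ has at least two coordinates in $[\frac14,\frac34]$, so it lies in $A_n$ and $h(P_0,F_0)=1$.

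We start with $F_T=[0,1]^n$ and $\theta_T=2^{-\nu n/2}$. These satisfy (5.1) because $h(P_T,F_T)\le0$.

*Phases.* We divide the construction into phases. A phase that starts at a face of dimension $m$ fixes 100 disjoint sets $\hat L_k$ of $\lfloor m/100\rfloor$ free coordinates each. It lasts while the dimension is at least $(1-10^{-5})m$. There are $O(\log n)$ phases. Throughout a phase, each $\hat L_k$ contains at least $\ell=\lceil m/101\rceil$ free coordinates, and $|\hat L_k|\le1.01\ell$.

By Observation 3.2, each phase has a union $W$ of $O(\log n)$ open intervals of the form $(u,n^4u)$ with the following property. If $\theta\le1$ and $\theta\notin W$, then every $\gamma\in[\theta/n^2,\theta]$ is regular for all $\hat L_k$.

*The numbers $\theta_t$.* Given $F_t$ and $\theta_t$, and with $W$ taken from the current phase, put
$$\theta_{t-1}=\begin{cases}\min\{\theta\notin W\mid\theta\ge(1+10^{12}/m_t)\theta_t\}&\text{if }k_t=1,\\[2pt]\max\{2^{\nu/4}\theta_t,\ 2^{-\nu m_{t-1}/2}\}&\text{if }k_t=2.\end{cases}$$
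Clearly $\theta_{t-1}\ge2^{-\nu m_{t-1}/2}$. To see that $\theta_{t-1}\le1/100$, let $t^*\ge t-1$ be the least index with $\theta_{t^*}=2^{-\nu m_{t^*}/2}$. Between $t^*$ and $t-1$, the value of $\log\theta$ increases in three ways.

- There are at most $m_{t^*}$ rounds with $k_j=2$, and each adds $\nu/4$.
- The factors $1+10^{12}/m_j$ add at most
$$\sum_{j\le t^*}\frac{2\cdot10^{12}}{\beta\sqrt j}\le\frac{4\cdot10^{12}\sqrt{t^*}}\beta\le\frac{\nu m_{t^*}}8.$$
- Since $\theta$ only increases, skipping over $W$ adds $O(\log^2n)$ per phase.

Hence $\log\theta_{t-1}\le-\nu m_{t^*}/8+O(\log^3n)$. As $m_{t^*}\ge\sqrt n$, this gives $\theta_{t-1}\le1/100$.

*Rounds with $k_t=1$.* Put $F_{t-1}=F_t$ and $\zeta=\theta_{t-1}\psi(F_t)$. Then $\gamma=20\zeta/\ell$ lies in $[\theta_{t-1}/n^2,\theta_{t-1}]$, so it is regular for all $\hat L_k$. The bounds $\zeta\ge2^{-\kappa_1m_t}$ and $\gamma\ge2^{-\kappa\ell}$ follow from $\theta_{t-1}\ge2^{-\nu m_t/2}$ and $\ell\ge m_t/101$.

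If $h(P_{t-1},F_t)>\zeta$, then Proposition 4.3 gives
$$h(P_t,F_t)\ge\Big(1-\frac{4.04\cdot10^{11}}{m_t}\Big)\Big(1+\frac{10^{12}}{m_t}\Big)\theta_t\psi(F_t)>\theta_t\psi(F_t),$$
contrary to (5.1). So (5.1) holds for $t-1$.

*Rounds with $k_t=2$.* Apply Proposition 4.4 to $P_{t-1}$ and $F_t$, and let $i$ attain the minimum $\bar h$. Let $\bar\psi$ be the average of $\psi_+=\max\{\psi,0\}$ over the two facets $F_t^{i,0}$ and $F_t^{i,1}$.

Their centers have $z$-values $z(o_{F_t})\pm c_i/2$. One of these is at most $\pi r/2-1/2$ in absolute value. Therefore
$$\bar\psi\ge\frac1{6r},\qquad\bar\psi\ge\psi(F_t)\cos\frac{c_i}{2r}=(1-o(1))\psi(F_t).$$
A facet with $\psi\ge1/n$ automatically satisfies the first condition of (5.1).

Suppose that neither facet can serve as $F_{t-1}$. Then each of them, say $G$, has $\psi(G)<1/n$ or $h(P_{t-1},G)>\theta_{t-1}\psi(G)$. Since also $h(P_{t-1},G)\ge-2^{-\kappa_1m_{t-1}}\ge-\theta_{t-1}/n$, in either case
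$$h(P_{t-1},G)\ge\theta_{t-1}\big(\psi_+(G)-2/n\big).$$
Thus $\bar h\ge(1-o(1))\theta_{t-1}\bar\psi$. Moreover $2^{-\nu m_t}=o(\theta_{t-1}\bar\psi)$. Proposition 4.4 now gives
$$h(P_t,F_t)\ge\Big(1-\frac\nu{10}-o(1)\Big)2^{\nu/4}\,\theta_t\psi(F_t)>\theta_t\psi(F_t),$$
again contrary to (5.1). So one of the two facets can be taken as $F_{t-1}$, and the construction is complete. □

We can now answer the question from the introduction.

**Corollary 5.2.** *For $0\le s\le n$, the shortest schedule with at most $s$ two-inequality rounds that solves every polytope in $[0,1]^n$ has length $\Theta(n+(n-s)^2)$. For large $n$, the lower bound already holds for solving $B_n$.*

*Proof.* By Proposition 2.3, it suffices to run $\lceil(n-s)^2/\alpha^2\rceil$ one-inequality rounds followed by $s$ two-inequality rounds.

Conversely, by Theorem 5.1 a schedule that solves $B_n$ satisfies
$$\min\{s,T\}+\beta\sqrt{T+n}>n.$$
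Hence $T\ge n/2$ for large $n$, and $T+n>(n-s)^2/\beta^2$. □

**Corollary 5.3.** *Let $n$ be large, let $M$ be any operator using two inequalities, and let $0\le s\le n-\beta\sqrt{2n}$. Starting from $M^s(B_n)$, every operator using one inequality needs $\Omega(n^2)$ further rounds to reach the integral hull. In particular, $B_n$ has rank at least $n-O(\sqrt n)$ with respect to $M$.*

*Proof.* The schedule of length $\lfloor n^2/\beta^2\rfloor-n$ that consists of $s$ twos followed by ones satisfies the hypothesis of Theorem 5.1. □

## 6. Conclusions

A procedure that reaches the integral hull of every polytope in $O(n)$ rounds must use a second inequality in $n-O(\sqrt n)$ of them. The order of the rounds matters as well. For a large constant $C$, it suffices to run $O(n)$ Chvátal-Gomory rounds and then $n-C\sqrt n$ rounds of the transient closure. If the same transient rounds come first, $\Omega(n^2)$ Chvátal-Gomory rounds may remain.

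We do not know whether the term $O(\sqrt n)$ in Corollary 5.3 can be reduced. It is a real limit of Proposition 3.3: some $\ell$ of the weights always lie within $O(\ell/n)$ of each other, and for $\ell=o(\sqrt n)$ their subset sums have gaps of constant length. We also do not have explicit weights.

Finally, four inequalities can simulate a disjunction on two variables and so give rank at most $\lceil n/2\rceil$. It would be interesting to know the leading constant for three.
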